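# A Short Proof of Stochastic Stability for Consensus-Based Distributed LMS

Claude

*Autonomous unpublished manuscript*

***Abstract*—The distributed least mean-square (D-LMS) algorithm of Schizas, Mateos, and Giannakis lets a wireless sensor network estimate a common parameter through noisy single-hop exchanges. Their main theorem states that its errors remain bounded in probability when the step-size is small enough. This paper gives a short, self-contained proof, for the same parameter scaling. The assumptions are a connected network with a valid set of bridge sensors, a linear data model, jointly stationary ergodic regressors with finite second moments whose covariances have a positive definite sum, and noises bounded in the mean. In suitable coordinates, one D-LMS iteration is a damped LMS step followed by a rotation. Stability then follows from a first-order expansion over a block of fixed length and from Birkhoff's ergodic theorem. In the absence of noise, the same argument gives almost sure exponential convergence. Three hypotheses of the original theorem are not needed: the lower bound on the penalty constant, the constraint on the initial multipliers, and nonsingularity of each sensor's covariance. As in the original, the step-size threshold is not explicit.**

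***Index Terms*—Distributed estimation, ergodic regressors, LMS algorithm, stochastic stability, wireless sensor networks (WSNs).**

## I. Introduction

SENSORS that adapt to streaming data seldom see independent regressors, and the messages they exchange are seldom free of noise. A stability guarantee for an adaptive wireless sensor network (WSN) should therefore allow for both temporal correlation and imperfect links. For a single least mean-square (LMS) filter, stability with stationary ergodic data and a small constant step-size is classical [5], [11]. A network that enforces consensus through Lagrange multipliers is harder to analyze, because the multipliers add oscillatory dynamics that are faster than the adaptation.

The distributed (D-)LMS algorithm of Schizas, Mateos, and Giannakis [9] is of this kind. Its noise-free convergence was studied in [8] by averaging and perturbed Lyapunov techniques, and the mean-square performance of a variant without bridge sensors in [6]. Related primal-dual networks were analyzed for white regressors in [14]. Colored data were considered for a consensus-based LMS scheme in [12], and for diffusion LMS in [7].

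The main result of [9], its Proposition 1, asserts that D-LMS errors are weakly stochastically bounded (WSB) for stationary ergodic regressors and noisy links. To the best of our knowledge, the only argument given at that level of generality is the original one. It takes six lemmas and seven appendices. It builds two state-space models with explicit noise matrices, locates the eigenvalues of a mean transition matrix, applies the Bellman–Gronwall lemma, and finally invokes a stability theorem from [11].

The present paper proves that result, and its noise-free corollary, from two observations. First, a change of variables turns the consensus dynamics into an orthogonal matrix times a symmetric contraction. Second, such a factor cannot increase norms and tends to the identity with the step-size, so its oscillations never have to be tracked. No eigenvalues are computed, and the noise matrices are never written out. The outside tools are Birkhoff's theorem, Fatou's lemma, and Markov's inequality.

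Several ingredients come from earlier work. The change of variables is an exact form of the weighted-norm computation that Alghunaim and Sayed [1, Th. 1] use for deterministic primal-dual iterations. The square root of a Laplacian plays a similar role in [10], and redundant multipliers are also discarded in [9] and [14]. Expanding a block of iterations in the step-size is a standard averaging device, and the closest single-filter result is that of Györfi and Walk [5]. Lemma 3 below is the easy half of the Furstenberg–Kesten theorem [3], proved with a normalization familiar from [13]. Its use backward in time follows [2]; see also [4]. The contribution here is to combine these ideas into a direct proof for D-LMS.

Section II recalls the algorithm and lists the assumptions. Section III rewrites the error recursion, and Section IV establishes stability. Section V concludes, and the proofs are collected in the Appendix.

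*Notation:* Matrices and column vectors are set in bold. The symbols $(\cdot)^T$, $(\cdot)^\dagger$, $\otimes$, and $\mathrm{bdiag}(\cdot)$ denote transpose, pseudoinverse, Kronecker product, and block diagonal matrix. The Euclidean norm and its induced norm are written $\|\cdot\|$, and $\mathbf 1_J$ is the all-ones vector. Inequalities between symmetric matrices refer to the semidefinite order. Finally, $\log^+x:=\max(\log x,0)$, and "a.s." means almost surely.

## II. Preliminaries and Problem Statement

The WSN is an undirected graph on sensors $j=1,\dots,J$, with neighborhoods $\mathcal N_j\ni j$. A subset $\mathcal B$ of the sensors act as bridges, and $\mathcal B_j:=\mathcal N_j\cap\mathcal B$. At time $t$, sensor $j$ acquires a regressor $\mathbf h_j(t)\in\mathbb R^p$ and a scalar observation $x_j(t)$. It keeps an estimate $\mathbf s_j(t)$ and multipliers $\mathbf v_j^b(t)$, $b\in\mathcal B_j$. Each bridge $b$ also keeps a consensus variable $\bar{\mathbf s}_b(t)$.

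As in the stability analysis of [9, Sec. IV], fix $\gamma\in(0,1)$ and $c_1,c_2>0$. All sensors use a step-size $\mu>0$ and constants $\varepsilon,c>0$ determined by
$$\varepsilon^2c=\mu^{-\gamma}c_1/2,\qquad \varepsilon c=\mu^{-\gamma/2}c_2 .$$
With $e_j(t+1):=x_j(t+1)-\mathbf h_j^T(t+1)\mathbf s_j(t)$, the D-LMS recursions [9, eqs. (14)–(16)] read, for $t\ge0$,

$$\mathbf v_j^b(t)=\mathbf v_j^b(t-1)+\varepsilon c\left[\mathbf s_j(t)-\bar{\mathbf s}_b(t)-\boldsymbol\eta_j^b(t)\right]\tag{1}$$

$$\begin{aligned}\mathbf s_j(t+1)={}&\mathbf s_j(t)+2\mu\mathbf h_j(t+1)e_j(t+1)\\&-\mu\sum_{b\in\mathcal B_j}\Big(\varepsilon\mathbf v_j^b(t)+\varepsilon^2c\left[\mathbf s_j(t)-\bar{\mathbf s}_b(t)-\boldsymbol\eta_j^b(t)\right]\Big)\end{aligned}\tag{2}$$

$$\bar{\mathbf s}_b(t+1)=\frac1{|\mathcal N_b|}\sum_{j\in\mathcal N_b}\left[\frac{\mathbf v_j^b(t)}{\varepsilon c}+\mathbf s_j(t+1)+\bar{\boldsymbol\eta}_b^j(t+1)\right].\tag{3}$$

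Here $\boldsymbol\eta_j^b(t)$ and $\bar{\boldsymbol\eta}_b^j(t)$ are link noises. The initial values are arbitrary and may be random. The following assumptions will be used.

a1) *The graph is connected and the bridge set is valid: i) every $\mathcal B_j$ is nonempty; and ii) any two bridges are joined by a path in which every edge has an endpoint in $\mathcal B$.*

a2) *For a fixed $\mathbf s_0\in\mathbb R^p$, the observations satisfy $x_j(t)=\mathbf h_j^T(t)\mathbf s_0+\epsilon_j(t)$.*

a3) *The process $(\mathbf h_1(t),\dots,\mathbf h_J(t))$ is strictly stationary and ergodic. The matrices $\mathbf R_{h_j}:=E[\mathbf h_j(t)\mathbf h_j^T(t)]$ are finite, and $\sum_j\mathbf R_{h_j}>\mathbf 0$.*

a4) *The expectations $E[|\epsilon_j(t)|]$, $E[\|\boldsymbol\eta_j^b(t)\|]$, and $E[\|\bar{\boldsymbol\eta}_b^j(t)\|]$ are bounded uniformly in $t$.*

These follow from the hypotheses of [9], where stationarity and ergodicity are likewise used jointly across sensors [9, App. F]. The condition on $\sum_j\mathbf R_{h_j}$ is the partial observation model of [14]. No independence is assumed, and the noises need not be stationary.

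Let $\mathbf y_1(t)$ stack the errors $\mathbf s_j(t)-\mathbf s_0$, let $\mathbf y_2(t)$ stack the sums $\sum_{b\in\mathcal B_j}\mathbf v_j^b(t-1)$, and set $\mathbf y(t):=[\mathbf y_1^T(t)\ \mathbf y_2^T(t)]^T$. The goal is to show that $\mathbf y(t)$ is WSB, which means
$$\lim_{\delta\to\infty}\ \sup_{t\ge0}\ \Pr[\|\mathbf y(t)\|\ge\delta]=0.\tag{4}$$
By the union bound, sums and products of WSB sequences are WSB. Changing finitely many terms of a sequence does not affect the property.

We extend the regressors to a stationary ergodic process on all integer times, and use Birkhoff's theorem in the following form. Let $f(t)$ be a fixed measurable function of the regressor process shifted by $t$, and suppose it is integrable or nonpositive. Then its average over $k$ consecutive instants, running forward or backward from a fixed instant, converges a.s. to $E[f(0)]$ as $k\to\infty$.

## III. The D-LMS Error Recursion

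Consider vectors with one $p\times1$ block for each link $(j,b)$, $b\in\mathcal B_j$, such as the stack $\mathbf v(t)$ of all multipliers. Let $\mathbf L$ copy the $j$th block of a vector in $\mathbb R^{Jp}$ onto every link $(j,b)$, so that $\mathbf L^T$ sums over $b\in\mathcal B_j$. Let $\mathbf P$ replace block $(j,b)$ by the average of the blocks $(j',b)$, $j'\in\mathcal N_b$. Both $\mathbf P$ and $\mathbf Q:=\mathbf I-\mathbf P$ are orthogonal projectors. The two-hop Laplacian of [9, eq. (20)] is
$$\mathbf A:=\mathbf L^T\mathbf Q\mathbf L=(\mathbf Q\mathbf L)^T(\mathbf Q\mathbf L)\ge\mathbf 0 .$$

A vector is annihilated by $\mathbf A$ exactly when its blocks agree on each $\mathcal N_b$, $b\in\mathcal B$. By ii) in a1) the blocks then agree on all bridges, and by i) on all sensors. Hence
$$\mathrm{nullspace}(\mathbf A)=\{\mathbf 1_J\otimes\mathbf s:\ \mathbf s\in\mathbb R^p\}.\tag{5}$$

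Put $a:=\mu\varepsilon^2c=c_1\mu^{1-\gamma}/2$. From now on, $\mu$ is small enough that
$$\mu\le a\quad\text{and}\quad a\|\mathbf A\|\le3/4.\tag{6}$$
Define
$$\mathbf S:=(a\mathbf A)^{1/2},\qquad\mathbf C:=(\mathbf I-a\mathbf A)^{1/2},\qquad\mathbf U:=\begin{bmatrix}\mathbf C&-\mathbf S\\\mathbf S&\mathbf C\end{bmatrix}.$$
The symmetric matrices $\mathbf S$ and $\mathbf C$ commute and satisfy $\mathbf C^2+\mathbf S^2=\mathbf I$, so $\mathbf U$ is orthogonal. Also $\|\mathbf C\|\le1$ and $\|\mathbf C^{-1}\|\le2$.

The vector $\mathbf w(t):=\mu\varepsilon\mathbf L^T\mathbf Q\mathbf v(t)$ lies in $\mathrm{range}(\mathbf L^T\mathbf Q)=\mathrm{range}(\mathbf A)$. We take as state
$$\mathbf z(t)=\begin{bmatrix}\mathbf z_1(t)\\\mathbf z_2(t)\end{bmatrix}:=\begin{bmatrix}\mathbf C\mathbf y_1(t)\\\mathbf S^\dagger\mathbf w(t)\end{bmatrix}\in\mathcal Z:=\mathbb R^{Jp}\times\mathrm{range}(\mathbf A).$$

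The exact form of the noise will not matter. Call a sequence $\mathbf n(t)$ a *noise term* if it is a linear combination, with constant matrix coefficients, of the vectors $\mathbf h_j\epsilon_j$, $\boldsymbol\eta_j^b$, and $\bar{\boldsymbol\eta}_b^j$ at finitely many fixed lags from $t$. Write $\doteq$ for equality up to a noise term. Cauchy–Schwarz gives $E[\|\mathbf h_j\epsilon_j\|^{1/2}]\le(E[\|\mathbf h_j\|]E[|\epsilon_j|])^{1/2}$, and the square root is subadditive. Under a3)–a4), every noise term therefore satisfies
$$\sup_tE[\|\mathbf n(t)\|^{1/2}]<\infty.\tag{7}$$

With $\mathbf R_h(t):=\mathrm{bdiag}(\mathbf h_1(t)\mathbf h_1^T(t),\dots,\mathbf h_J(t)\mathbf h_J^T(t))$, Appendix A establishes the following.

**Lemma 1:** *Under a1), a2), and (6), it holds for $t\ge2$ that*
$$\mathbf z(t+1)\doteq\boldsymbol\Phi(t+1)\mathbf z(t),\qquad\boldsymbol\Phi(t):=\mathbf U\,\mathrm{bdiag}\left(\mathbf C-2\mu\mathbf R_h(t)\mathbf C^{-1},\ \mathbf C\right)\tag{8}$$
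*and*
$$\mathbf y_1(t)=\mathbf C^{-1}\mathbf z_1(t),\qquad\mathbf y_2(t)\doteq(\mu\varepsilon)^{-1}\mathbf S\mathbf z_2(t-1).\tag{9}$$

Each iteration is thus a damped LMS step followed by the rotation $\mathbf U$. Both factors in (8) map $\mathcal Z$ into itself. Below, $\boldsymbol\Phi(t)$ and its products are regarded as operators on $\mathcal Z$, and their norms are taken there. In particular,
$$\|\boldsymbol\Phi(t)\|\le1+4\mu\|\mathbf R_h(t)\|.\tag{10}$$

## IV. Stability Analysis

Let $\boldsymbol\Pi(t,s):=\boldsymbol\Phi(t)\cdots\boldsymbol\Phi(s+1)$ for $s<t$, and $\boldsymbol\Pi(t,t):=\mathbf I$. The damping by $\mathbf C$ acts on every direction of $\mathcal Z$ except that of a common estimation error. Over a long enough block, the regressors act on that direction too. Appendix B makes this precise.

**Lemma 2:** *Under a1) and a3), there exist an integer $N\geq 1$ and $\mu_0>0$ such that every $\mu\in(0,\mu_0)$ satisfies (6) and*
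$$E[\log\|\boldsymbol\Pi(N,0)\|]<0\tag{11}$$
*where the value $-\infty$ is allowed. Both $N$ and $\mu_0$ depend only on $\mathbf A$, $c_1$, $\gamma$, and the law of the regressors.*

Contraction of one block on average implies exponential decay in both time directions, as shown in Appendix C.

**Lemma 3:** *Under a1) and a3), for each $\mu\in(0,\mu_0)$ there is a constant $\lambda\in(0,1)$ such that, for every $t$, the random variables*
$$M^-(t):=\sup_{k\ge0}\lambda^{-k}\|\boldsymbol\Pi(t,t-k)\|,\qquad M^+(t):=\sup_{k\ge0}\lambda^{-k}\|\boldsymbol\Pi(t+k,t)\|$$
*are finite a.s.*

The backward bound controls the accumulated noise, and the forward bound controls the initial condition. They give the main result and its corollary (see Appendix D).

**Proposition 1:** *Let a1)–a4) hold, with any $\gamma\in(0,1)$ and $c_1,c_2>0$, and let $\mu_0>0$ be as in Lemma 2. For every $\mu\in(0,\mu_0)$ and every initialization of (1)–(3), $\mathbf y(t)$ is WSB; i.e., (4) holds.*

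**Corollary 1:** *Let a1)–a3) hold, let $\mu\in(0,\mu_0)$, and suppose that all observation and link noises are zero. Then there are a constant $\lambda\in(0,1)$ and an a.s. finite random variable $B$ such that $\|\mathbf y(t)\|\le B\lambda^t$ a.s. for all $t\ge0$.*

*Remark 1 (Comparison With [9]):* Proposition 1 and Corollary 1 of [9] reach the same conclusions under additional hypotheses. They require that every $\mathbf R_{h_j}>\mathbf 0$, that $c_1$ times the least positive eigenvalue of $\mathbf A$ exceed $4$, and that $\sum_{j\in\mathcal N_b}\mathbf v_j^b(-1)=\mathbf 0$. Their step-size range is $(0,\mu_u')$, where $\mu_u'$ is an unspecified positive threshold [9, App. E] below an explicit number $\mu_u$. Taking $\mu_u':=\min(\mu_0,\mu_u/2)$ recovers both statements in full.

*Remark 2 (The Step-Size Threshold):* The number $\mu_u$ depends on the regressors only through their covariances, and no such number can itself guarantee stability under a3). Take $p=1$, no noise, and any $\mu\in(0,2)$. Give all sensors the same i.i.d. regressor $h(t)$, equal to $\pm\sqrt{2/\mu}$ with probability $\mu/4$ each and to zero otherwise, so that $E[h^2(t)]=1$. Start with zero multipliers, and with all $\mathbf s_j(0)$ and $\bar{\mathbf s}_b(0)$ equal to one value other than $\mathbf s_0$. The sensors then stay in consensus, and each step multiplies their error by $1-2\mu h^2(t)\in\{1,-3\}$. The error diverges a.s. Thus the threshold must depend on the regressors' law beyond its second moments.

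*Remark 3 (The Two Time Scales):* The argument in [9, App. E] takes the spectral radius of the mean transition matrix to be $1-b_1\mu^{1-\gamma}+b_2\mu$, with constants $b_1>0$ and $b_2$. This would let the mean decay dominate the $O(\mu)$ regressor fluctuations at each step. However, when all $\mathbf R_{h_j}=\mathbf I$, a common estimation error is an eigenvector of that matrix with eigenvalue $1-2\mu$, so the expression cannot hold for small $\mu$. In that direction, decay and fluctuations are of the same order. Lemma 2 handles this by summing the regressors over a block, so the proof given here also closes this gap.

## V. Concluding Remarks

Writing a D-LMS iteration as a damped LMS step followed by a rotation reduces its stability to a first-order estimate on one block of iterations. Under a1)–a4) and for small enough step-sizes, this gives errors that are bounded in probability, and a.s. exponential convergence when there is no noise. The argument provides neither a numerical step-size threshold nor bounds on the error moments. The separate mean-square approximation of [9, Sec. IV-B] has not been considered.

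## Appendix

### A. Proof of Lemma 1

Put $\mathbf u(t):=\mu\varepsilon\mathbf v(t)$, so that $\mathbf w(t)=\mathbf L^T\mathbf Q\mathbf u(t)$. Let $\mathbf s(t)$ stack the local estimates, and let $\bar{\mathbf s}(t)$ have $\bar{\mathbf s}_b(t)$ as its block $(j,b)$. For $t\ge1$, recursions (1) and (3) become
$$\mathbf u(t)\doteq\mathbf u(t-1)+a\mathbf L\mathbf s(t)-a\bar{\mathbf s}(t),\qquad a\bar{\mathbf s}(t)\doteq\mathbf P[\mathbf u(t-1)+a\mathbf L\mathbf s(t)].$$
Since $\mathbf Q\mathbf L(\mathbf 1_J\otimes\mathbf s_0)=\mathbf 0$, they combine into $\mathbf u(t)\doteq\mathbf Q[\mathbf u(t-1)+a\mathbf L\mathbf y_1(t)]$. Multiplying by $\mathbf L^T$ or by $\mathbf L^T\mathbf Q$ produces the same right-hand side, so
$$\mathbf L^T\mathbf u(t)\doteq\mathbf w(t)\doteq\mathbf w(t-1)+a\mathbf A\mathbf y_1(t),\qquad t\ge1.\tag{12}$$
Because $\mathbf w(t)=\mathbf S\mathbf z_2(t)$ and $\mu\varepsilon\mathbf y_2(t)=\mathbf L^T\mathbf u(t-1)$, this proves (9).

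By (1), $\mu$ times the summand in (2) is block $(j,b)$ of $2\mathbf u(t)-\mathbf u(t-1)$. Using a2) and then (12), we obtain for $t\ge2$
$$\begin{aligned}\mathbf y_1(t+1)&\doteq[\mathbf I-2\mu\mathbf R_h(t+1)]\mathbf y_1(t)-\mathbf L^T[2\mathbf u(t)-\mathbf u(t-1)]\\&\doteq\mathbf r-\mathbf S\mathbf z_2(t)\end{aligned}\tag{13}$$
where
$$\mathbf r:=[\mathbf I-a\mathbf A-2\mu\mathbf R_h(t+1)]\mathbf y_1(t)=[\mathbf C-2\mu\mathbf R_h(t+1)\mathbf C^{-1}]\mathbf z_1(t).$$
Applying $\mathbf S^\dagger$ to (12) gives $\mathbf z_2(t+1)\doteq\mathbf z_2(t)+\mathbf S\mathbf y_1(t+1)$. Together with (13) and $\mathbf I-\mathbf S^2=\mathbf C^2$, this yields
$$\mathbf z_1(t+1)\doteq\mathbf C\mathbf r-\mathbf S[\mathbf C\mathbf z_2(t)],\qquad\mathbf z_2(t+1)\doteq\mathbf S\mathbf r+\mathbf C[\mathbf C\mathbf z_2(t)]$$
which is (8). □

### B. Proof of Lemma 2

We first choose $N$, independently of $\mu$. Let $\mathbf R_h:=E[\mathbf R_h(t)]$ and $\mathbf W:=\sum_{t=1}^N\mathbf R_h(t)\ge\mathbf 0$. By (5) and a3), $\mathbf A+\mathbf R_h>\mathbf 0$. By Birkhoff's theorem, $\mathbf W/N\to\mathbf R_h$ a.s. We can therefore fix $N$ so that $\mathbf A+\mathbf W/N>\mathbf 0$ with positive probability. Define
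$$\xi:=\min_{\mathbf z\in\mathcal Z,\ \|\mathbf z\|=1}\left[\mathbf z_1^T(\mathbf A+4\mathbf W)\mathbf z_1+\mathbf z_2^T\mathbf A\mathbf z_2\right]\ge0.$$
On the event just described, $\mathbf A+4\mathbf W>\mathbf 0$. Since $\mathbf A$ is positive definite on its range, $\xi>0$ on that event. Hence $E[\xi]>0$.

Next write $\boldsymbol\Phi(t)=\mathbf K-2\mu\mathbf F(t)$, where
$$\mathbf K:=\mathbf U\,\mathrm{bdiag}(\mathbf C,\mathbf C),\qquad\mathbf F(t):=\mathbf U\,\mathrm{bdiag}(\mathbf R_h(t)\mathbf C^{-1},\mathbf 0).$$
Fix a realization of the regressors and let $\mu\to0$. Then $a\to0$, so $\mathbf K\to\mathbf I$ and $\mathbf F(t)\to\mathrm{bdiag}(\mathbf R_h(t),\mathbf 0)$. Multiplying out the $N$ factors gives
$$\begin{aligned}\boldsymbol\Pi(N,0)&=\mathbf K^N-2\mu\sum_{t=1}^N\mathbf K^{N-t}\mathbf F(t)\mathbf K^{t-1}+O(\mu^2)\\&=\mathbf K^N-2\mu\,\mathrm{bdiag}(\mathbf W,\mathbf 0)+o(\mu).\end{aligned}$$
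As $\mathbf U$ is orthogonal and $\|\mathbf C\|\le1$, every unit vector $\mathbf z\in\mathcal Z$ satisfies
$$\|\mathbf K^N\mathbf z\|^2\le\|\mathbf K\mathbf z\|^2=1-a(\mathbf z_1^T\mathbf A\mathbf z_1+\mathbf z_2^T\mathbf A\mathbf z_2).$$
Using $\mathbf K^N\to\mathbf I$ in the cross term, and then $a\ge\mu$, we find uniformly over such $\mathbf z$ that
$$\|\boldsymbol\Pi(N,0)\mathbf z\|^2=\|\mathbf K^N\mathbf z\|^2-4\mu\,\mathbf z_1^T\mathbf W\mathbf z_1+o(\mu)\le1-\mu\xi+o(\mu).$$

Thus $X_\mu:=\mu^{-1}\log\|\boldsymbol\Pi(N,0)\|^2$ satisfies $\limsup_{\mu\to0}X_\mu\le-\xi$ for every realization. By (10), $X_\mu\le8\sum_{t=1}^N\|\mathbf R_h(t)\|$, a bound that is integrable and independent of $\mu$. Fatou's lemma, applied along any sequence $\mu\to0$, gives
$$\limsup_{\mu\to0}E[X_\mu]\le-E[\xi]<0.$$
So (11) holds for all small enough $\mu$. □

### C. Proof of Lemma 3

Let
$$g(i):=\log^+\|\boldsymbol\Phi(i)\|,\qquad f(i):=\log\|\boldsymbol\Pi(i+N,i)\|-\sum_{m=1}^Ng(i+m).$$
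Then $g(i)$ is integrable by (10), and $f(i)\le0$ by submultiplicativity of the norm.

Fix a residue $r$ modulo $N$. Split $\boldsymbol\Pi(t,s)$ into the disjoint blocks $\boldsymbol\Pi(i+N,i)$ with $s\le i\le t-N$ and $i\equiv r$, and the remaining single factors. This bounds $\log\|\boldsymbol\Pi(t,s)\|$ by $\sum_{i=s+1}^tg(i)$ plus the sum of $f(i)$ over those blocks. Averaging over the $N$ residues yields
$$\log\|\boldsymbol\Pi(t,s)\|\le\sum_{i=s+1}^tg(i)+\frac1N\sum_{i=s}^{t-N}f(i).\tag{14}$$

Divide (14) by $t-s$, and let $t-s\to\infty$ with either endpoint fixed. By Birkhoff's theorem and (11), the right-hand side converges a.s. to
$$\ell:=E[g(0)]+N^{-1}E[f(0)]=N^{-1}E[\log\|\boldsymbol\Pi(N,0)\|]<0.$$
Any $\lambda\in(e^\ell,1)$ then makes both suprema finite a.s. □

### D. Proofs of Proposition 1 and Corollary 1

By Lemma 1, $\mathbf n(t):=\mathbf z(t)-\boldsymbol\Phi(t)\mathbf z(t-1)\in\mathcal Z$ is a noise term for $t\ge3$. Iterating gives
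$$\mathbf z(t)=\boldsymbol\Pi(t,2)\mathbf z(2)+\sum_{k=0}^{t-3}\boldsymbol\Pi(t,t-k)\mathbf n(t-k)\tag{15}$$
and hence
$$\|\mathbf z(t)\|\le M^-(t)\left[\|\mathbf z(2)\|+D(t)\right],\qquad D(t):=\sum_{k=0}^{t-3}\lambda^k\|\mathbf n(t-k)\|.$$

The variable $M^-(t)$ is finite a.s. by Lemma 3, and by stationarity its law does not depend on $t$. It is therefore WSB. Subadditivity of the square root and (7) give
$$\sup_tE[D(t)^{1/2}]\le(1-\lambda^{1/2})^{-1}\sup_tE[\|\mathbf n(t)\|^{1/2}]<\infty$$
so $D(t)$ is WSB by Markov's inequality. It follows that $\mathbf z(t)$ is WSB. Noise terms are also WSB by (7), so (9) shows that $\mathbf y(t)$ is WSB. This proves Proposition 1.

In the absence of noise, every noise term vanishes, and (15) gives $\|\mathbf z(t)\|\le M^+(2)\lambda^{t-2}\|\mathbf z(2)\|$ for $t\ge2$. By (9), $\|\mathbf y(t)\|\le B\lambda^t$ for $t\ge3$, with $B$ finite a.s. Enlarging $B$ to cover $t=0,1,2$ proves Corollary 1. □
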